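\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\epsuc}{\varepsilon_{\mathrm{UC}}}
\newcommand{\dg}{d_{\mathrm G}}
\newcommand{\kcomp}{k_{\mathrm{comp}}}
\newcommand{\klearn}{k_{\mathrm{learn}}}
\newcommand{\kcov}{k_{\mathrm{cov}}}
\newcommand{\seen}{\operatorname{seen}}

\title{Exact Rates and List Sizes for Direct Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hanneke, Moran, and Waknine~\cite{HMW24a,HMW24b} posed direct-sum questions for uniform convergence, list learning, and list compression. We answer all three. We determine the uniform convergence rate of $C^r$ for every class $C$, up to universal constants: apart from one degenerate case, each copy costs the local entropy of $C$ at scale $1/r$. For a fixed class with uniform convergence, exactly three rates occur, namely $\sqrt{1/n}$, $\sqrt{r/n}$, and $\sqrt{r\log r/n}$. For list compression there is no product rule. For all $k$ and $r$, we construct $r$ learnable classes, each of which needs lists of size $k$, whose direct sum also needs only lists of size $k$. In contrast, the list size needed for learning is multiplicative, and the list size needed for polynomial covers is multiplicative on powers.
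\end{abstract}

\section{Introduction}

The direct sum of concept classes $C_1\subseteq\Y_1^{\X_1}$ and $C_2\subseteq\Y_2^{\X_2}$ is
\[
  C_1\otimes C_2
  =\bigl\{(x_1,x_2)\mapsto(c_1(x_1),c_2(x_2)):c_1\in C_1,\ c_2\in C_2\bigr\},
\]
and $C^r$ is the direct sum of $r$ copies of $C$. Hanneke, Moran, and Waknine~\cite{HMW24a,HMW24b} asked how the cost of a direct sum relates to the costs of its factors. The costs they considered include learning curves, uniform convergence rates, and the list sizes needed for learning and for sample compression. More, Das, and Gupta~\cite{MDG26} studied the agnostic learning curve. They found two classes of rate $n^{-1/2}$ whose powers have rates $n^{-1/2}$ and $\min\{1,\sqrt{r/n}\}$. Such a separation invites two further questions: which feature of a class does determine the cost, and which behaviors are possible?

We answer both for uniform convergence. The rate of $C^r$ is determined, up to universal constants, by a local packing number of $C$ (Theorem~\ref{thm:uc}). For a fixed class there are three possibilities. The two classes of~\cite{MDG26} represent two of them, and the third is slower by a factor $\sqrt{\log r}$.

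We then turn to list sizes, the subject of Open Questions~5 and~6 in the full version of~\cite{HMW24a}.\footnote{Question~6 assumes that $k_1,k_2$ are the least list sizes for compressing the factors, but as printed it ends by asking about learning the product. We read it as a question about compression. Learning is covered by Theorem~\ref{thm:mult}.} If compressing two classes requires lists of sizes $k_1$ and $k_2$, then their direct sum requires a size between $\max\{k_1,k_2\}$ and $k_1k_2$. We show that both ends are attained, for all $k_1,k_2$, by classes of DS dimension at most one (Theorem~\ref{thm:comp}). At the lower end, any sample that is hard for one task has enough variety that three of its examples can spell out the solution of a smaller task. We also show that no such saving exists for learning, or for polynomial covers of powers (Theorem~\ref{thm:mult}).

The closest earlier results on the first topic concern unions of $r$ sets from a family of VC dimension $d$. These have VC dimension $O(dr\log r)$~\cite{BEHW89}, and the logarithm is known to be necessary in particular examples~\cite{EA07,CMK19,GLM22}. We are not aware of a class-by-class formula for direct sums. Our packing number is a variant of the doubling dimension~\cite{BLL09}, which Hanneke and Yang~\cite{HY15} related to their star number. The recent bounds for agnostic multiclass learning~\cite{CEH25,Pab26a} concern optimal learners and do not control uniform convergence.

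On the second topic, Pabbaraju~\cite{Pab24}, building on~\cite{AHHM21}, gave a learnable class with no compression scheme of finite size; see~\cite{Pab26a,Pab26b} for quantitative forms. Direct sums were used in~\cite{HMW24a} to obtain, for each $k$, a learnable class with no such scheme for lists of size $k$. These proofs rest on counterexamples to the Alon--Saks--Seymour conjecture. Ours uses an elementary hat-guessing argument, and it also gives a single class that works for all $k$.

\section{Preliminaries}\label{sec:preliminaries}

Concept classes are nonempty, logarithms are natural, and $[m]=\{1,\ldots,m\}$. To avoid questions of measurability, distributions are discrete. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants. A subscript $C$ allows the constants to depend on $C$.

Let $C\subseteq\Y^{\X}$. The error set of $c\in C$ is
\[
  E_c=\{(x,y)\in\X\times\Y:c(x)\neq y\}.
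\]
The population loss is $L_D(c)=D(E_c)$, and $L_S(c)$ is the fraction of a sample $S$ that lies in $E_c$. The uniform convergence rate is
\[
  \epsuc(n\mid C)=\sup_D\,\E_{S\sim D^n}\Bigl[\,\sup_{c\in C}|L_D(c)-L_S(c)|\Bigr].
\]
The graph dimension $\dg(C)$ is the VC dimension of $\{E_c:c\in C\}$. We regard an example for $C^r$ as a tuple $z=(z_1,\ldots,z_r)$ of examples for $C$. Then
\begin{equation}\label{eq:union}
  E_{c_1\otimes\cdots\otimes c_r}=\{z:z_i\in E_{c_i}\text{ for some }i\in[r]\}.
\end{equation}
The star number of $C$ is the supremum of those $m$ for which there are $x_1,\ldots,x_m\in\X$ and $c_0,\ldots,c_m\in C$ such that, for $i,j\in[m]$, we have $c_i(x_j)\neq c_0(x_j)$ exactly when $i=j$.

A $k$-list function assigns a set of at most $k$ labels to each input. It is correct on $(x,y)$ if the list at $x$ contains $y$. We attach three list sizes to $C$. Each is the least positive integer $k$ with the stated property, or $\infty$ if there is none.
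\begin{itemize}
\item $\klearn(C)$: the class $C$ is PAC learnable by a rule that outputs $k$-list functions.
\item $\kcomp(C)$: the class $C$ has a $k$-list compression scheme of some finite size $s$. Such a scheme is a map $\rho$ from sequences of at most $s$ examples to $k$-list functions. For every finite nonempty realizable sample $S$, there must be a sequence $T$ of at most $s$ members of $S$ such that $\rho(T)$ is correct on all of $S$.
\item $\kcov(C)$: the number $N_k(C|_U)$ is bounded by a polynomial in $|U|$ over all finite $U\subseteq\X$. Here $N_k(H)$ is the least number of $k$-list functions needed to cover $H$, and $\mu$ covers $h$ if $h(x)\in\mu(x)$ for all $x$.
\end{itemize}
Repetitions are allowed in $T$. Side information from a fixed finite set can therefore be stored in the length of $T$, so allowing it does not change $\kcomp$.

Three known results are needed. The first is Haussler's packing bound~\cite{Hau95}. If $N$ sets from a family of VC dimension $d\geq1$ satisfy $D(E\triangle E')\geq\delta$ pairwise, where $0<\delta\leq1$, then
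\begin{equation}\label{eq:haussler}
  \log N\lesssim d\log(2/\delta).
\end{equation}
The second is that, for $|C|\geq2$,
\begin{equation}\label{eq:uc-vc}
  \epsuc(n\mid C)\asymp\min\left\{1,\sqrt{\frac{\dg(C)}n}\right\}.
\end{equation}
The upper bound is the chaining bound for VC classes~\cite[Chapters~3 and~4]{DL01}. The lower bound comes from the uniform distribution on a shattered set or, if $\dg(C)=1$, from one concept of loss $1/2$.

The third result characterizes list learning. A $k$-pseudocube of dimension $m$ in $C$ is a finite nonempty set of patterns $(c(x_1),\ldots,c(x_m))$, on fixed inputs $x_1,\ldots,x_m$, with the following property. For every member and every $j\in[m]$, at least $k$ other members differ from it in coordinate $j$ only. The $k$-DS dimension is the supremum of such $m$, and the DS dimension is the case $k=1$.

\begin{lemma}[\cite{BCDMY22} for $k=1$; \cite{CP23}]\label{lem:ds}
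A class is $k$-list PAC learnable if and only if its $k$-DS dimension is finite.
\end{lemma}

\section{Main results}\label{sec:main}

Call $C$ \emph{degenerate} if any two distinct concepts in $C$ disagree at every input. For $0<\varepsilon\leq1$, let $P_C(\varepsilon)$ be the supremum of those $N$ for which there are a distribution $D$ and concepts $c_1,\ldots,c_N\in C$ with
\begin{equation}\label{eq:packing}
  D(E_{c_i})\leq\varepsilon\quad\text{for all }i,
  \qquad
  D(E_{c_i}\triangle E_{c_j})\geq\varepsilon/2\quad\text{for all }i\neq j.
\end{equation}
Define the local entropy
\[
  \Delta_C(r)=\sup\left\{\log P_C(\varepsilon):\frac1{4r}\leq\varepsilon\leq1\right\}.
\]
This quantity involves only one copy of $C$. If $|C|\geq2$, then $P_C(1)\geq2$, so $\Delta_C(r)\geq\log2$.

\begin{theorem}[Uniform convergence]\label{thm:uc}
Let $|C|\geq2$ and $n,r\geq1$. If $C$ is not degenerate, then
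\begin{equation}\label{eq:law}
  \dg(C^r)\asymp r\,\Delta_C(r),
  \qquad
  \epsuc(n\mid C^r)\asymp\min\left\{1,\sqrt{\frac{r\,\Delta_C(r)}n}\right\}.
\end{equation}
For every $C$ with $\dg(C)<\infty$, we have $\epsuc(n\mid C^r)\asymp_C\min\{1,\sqrt{\gamma(r)/n}\}$, where
\[
  \gamma(r)=
  \begin{cases}
    1,&\text{if $C$ is degenerate},\\
    r,&\text{if $C$ is not degenerate and has finite star number},\\
    r\log(2r),&\text{if $C$ has infinite star number}.
  \end{cases}
\]
\end{theorem}

All three cases contain binary classes of VC dimension one. Examples are the two constant functions, the zero and identity functions on $\{0,1\}$, and the indicators of singletons in $\mathbb N$. The first two are the classes of~\cite{MDG26}.

\begin{theorem}[List compression]\label{thm:comp}
All classes satisfy
\begin{equation}\label{eq:trivial}
  \max\{\kcomp(C_1),\kcomp(C_2)\}\leq\kcomp(C_1\otimes C_2)\leq\kcomp(C_1)\,\kcomp(C_2).
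\end{equation}
Conversely, let $\A$ be a finite nonempty set of $r$-tuples of positive integers. There are classes $C_1,\ldots,C_r$ of DS dimension at most one such that, for every nonempty $I\subseteq[r]$,
\begin{equation}\label{eq:profiles}
  \kcomp\Bigl(\bigotimes_{i\in I}C_i\Bigr)=\max_{a\in\A}\prod_{i\in I}a_i.
\end{equation}
There is also a class of DS dimension at most one with $\kcomp=\infty$.
\end{theorem}

The choices $\A=\{(k_1,1),(1,k_2)\}$ and $\A=\{(k_1,k_2)\}$ attain the two ends of~\eqref{eq:trivial}. If $\A$ consists of the permutations of $(k,1,\ldots,1)$, then each of the $r$ classes has list size $k$, and so does their direct sum.

\begin{theorem}[Product rules]\label{thm:mult}
If $C_1$ and $C_2$ are list learnable, then
\[
  \klearn(C_1\otimes C_2)=\klearn(C_1)\,\klearn(C_2).
\]
If $C$ has a finite label space, then for every $r\geq1$,
\[
  \kcov(C)^r=\kcov(C^r)\leq\kcomp(C^r)\leq\kcomp(C)^r.
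\]
\end{theorem}

Sections~\ref{sec:uc} and~\ref{sec:three} prove Theorem~\ref{thm:uc}. Sections~\ref{sec:hats} and~\ref{sec:levels} prove Theorem~\ref{thm:comp}, and Section~\ref{sec:mult} proves Theorem~\ref{thm:mult}.

\subsection{The graph dimension of a direct sum}\label{sec:uc}

\begin{proposition}\label{prop:upper}
For every class $C$ and every $r\geq1$,
\[
  \dg(C^r)\leq r\bigl(64\,\Delta_C(r)+1024\bigr).
\]
\end{proposition}

\begin{proof}
Write $\Delta=\Delta_C(r)$, and assume that it is finite. Suppose that the error sets of $C^r$ shatter $z^1,\ldots,z^m$. For $i\in[r]$, let
\begin{equation}\label{eq:traces}
  \mathcal E_i=\bigl\{\{j\in[m]:z^j_i\in E_c\}:c\in C\bigr\}.
\end{equation}
By~\eqref{eq:union}, every $A\subseteq[m]$ is a union of one member from each $\mathcal E_i$. In particular, $\emptyset\in\mathcal E_i$ for all $i$. Let $M_i(A)$ be the largest size of a member of $\mathcal E_i$ contained in $A$. Then
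\begin{equation}\label{eq:cover-A}
  |A|\leq\sum_{i=1}^rM_i(A).
\end{equation}

Choose $A$ uniformly at random, and put $t_0=m/(4r)+16\Delta$. Fix $i$ and an integer $t$ with $t_0\leq t\leq m$. Among the $t$-element members of $\mathcal E_i$, choose a maximal family $\mathcal N$ whose pairwise symmetric differences have size at least $t/2$. The corresponding concepts satisfy~\eqref{eq:packing} with $\varepsilon=t/m\geq1/(4r)$, under the empirical distribution of $z^1_i,\ldots,z^m_i$. Hence $|\mathcal N|\leq e^\Delta$.

Suppose that $M_i(A)=t$, as witnessed by $E\subseteq A$. By maximality, some $E'\in\mathcal N$ has $|E\triangle E'|<t/2$. Both sets have size $t$, so $|E'\cap A|\geq|E'\cap E|>3t/4$. For a fixed $E'$, Hoeffding's inequality bounds the probability of this by $e^{-t/8}$. Therefore
\[
  \Prb\bigl(M_i(A)=t\bigr)\leq e^{\Delta-t/8}\leq e^{-t/16},
  \qquad
  \E M_i(A)\leq t_0+\sum_{t\geq1}te^{-t/16}\leq t_0+256.
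\]
Taking expectations in~\eqref{eq:cover-A} gives $m/2\leq m/4+r(16\Delta+256)$, which is the claim.
\end{proof}

\begin{proposition}\label{prop:lower}
If $C$ is not degenerate, then $\dg(C^r)\gtrsim r\,\Delta_C(r)$ for every $r\geq1$.
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{eq:linear}
  \dg(C^r)\geq r\max\{1,\dg(C)-1\}\geq\frac r2\,\dg(C).
\end{equation}
Suppose that the error sets of the concepts that are correct on an example $z_0$ shatter $z_1,\ldots,z_m$. Consider the $rm$ examples for $C^r$ that have some $z_j$, $j\in[m]$, in one coordinate and $z_0$ in all the others. By~\eqref{eq:union}, they are shattered. A shattered set of size $m+1$ supplies such a configuration. Nondegeneracy supplies one with $m=1$: if $c$ and $c'$ agree at $x_0$ and differ at $x_1$, take $z_j=(x_j,c(x_j))$. This proves~\eqref{eq:linear}. We may assume from now on that $\dg(C^r)$, and hence $\dg(C)$, is finite.

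Let $D$ and $c_1,\ldots,c_N$ satisfy~\eqref{eq:packing} with $\varepsilon\geq1/(4r)$. We must show that $\dg(C^r)\gtrsim r\log N$. If $N\leq32$, this follows from~\eqref{eq:linear}. It also follows if $\varepsilon>1/2$, because then $\log N\lesssim\dg(C)$ by~\eqref{eq:haussler}.

So assume that $N>32$ and $\varepsilon\leq1/2$. By averaging over $D$, there is an example $z_0$ on which at least half of the concepts are correct. Call these concepts $c_1,\ldots,c_q$, where $q\geq N/2\geq16$. Put
\[
  D'=\lambda D+(1-\lambda)\delta_{z_0},
  \qquad
  \lambda=\frac1{4r\varepsilon}\leq1.
\]
Under $D'$, their error sets have mass at most $1/(4r)$, and their pairwise symmetric differences have mass at least $1/(8r)$.

A Hamming ball of radius $r/2$ in $[q]^r$ has at most $2^rq^{r/2}\leq q^{3r/4}$ words. Greedy selection therefore gives at least $q^{r/4}$ words at pairwise distance at least $r/2$. Let $u,v$ be two of them, and draw $z\sim(D')^r$. For each $i$ with $u_i\neq v_i$, consider the event
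\[
  z_i\in E_{c_{u_i}}\triangle E_{c_{v_i}},
  \qquad
  z_j\notin E_{c_{u_j}}\cup E_{c_{v_j}}\quad\text{for all }j\neq i.
\]
These events are disjoint, and each has probability at least $\frac1{8r}\bigl(1-\frac{r-1}{2r}\bigr)\geq\frac1{16r}$. On each of them, exactly one of $\bigotimes_ic_{u_i}$ and $\bigotimes_ic_{v_i}$ errs. Thus $C^r$ has at least $q^{r/4}$ error sets at pairwise distance at least $1/32$. By~\eqref{eq:haussler}, $\dg(C^r)\gtrsim r\log q\gtrsim r\log N$.
\end{proof}

Since $\Delta_C(r)\geq\log2$, the two propositions and~\eqref{eq:uc-vc} prove~\eqref{eq:law}.

\subsection{The three rates}\label{sec:three}

By~\eqref{eq:uc-vc}, it remains to show that $\dg(C^r)\asymp_C\gamma(r)$.

If $C$ is degenerate, then so is $C^r$. At most one concept of $C^r$ is then correct on any given example. Shattering two examples would require two concepts that are correct on the first. Hence $\dg(C^r)=1$.

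Suppose that $C$ is not degenerate and has star number $\sigma<\infty$. Take a shattered set of size $m$, and define $\mathcal E_i$ by~\eqref{eq:traces}. Every singleton $\{j\}$ belongs to some $\mathcal E_i$. Since $\emptyset\in\mathcal E_i$, a single concept $c_0$ is correct on all of $z^1_i,\ldots,z^m_i$. The singletons in $\mathcal E_i$ thus form a star with center $c_0$, so there are at most $\sigma$ of them. Together with~\eqref{eq:linear}, this gives
\[
  r\leq\dg(C^r)\leq\sigma r.
\]

Finally, suppose that the star number is infinite. Then $C$ is not degenerate. Take a star of size $4r$, and let $D$ be uniform on the examples $(x_j,c_0(x_j))$. The concepts $c_1,\ldots,c_{4r}$ satisfy~\eqref{eq:packing} with $\varepsilon=1/(4r)$. Using~\eqref{eq:haussler} for the upper bound,
\[
  \log(4r)\leq\Delta_C(r)\lesssim\dg(C)\log(16r).
\]
Substituting in~\eqref{eq:law} finishes the proof of Theorem~\ref{thm:uc}.

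\subsection{A family of samples that is hard to compress}\label{sec:hats}

We need a directed graph with no short cycles in which every small set has a common out-neighbor. Such graphs were constructed in~\cite{AHLNVW15}. We use the following explicit version, whose vertices carry names from a small set.

Fix integers $s,g\geq2$, and put $N=s^{g+1}$. A vertex is a tuple $v=(B_0,\ldots,B_g)$ of subsets of $[N]$ with
\[
  |B_0|=1,\qquad |B_j|\leq s^j\quad\text{and}\quad B_0\cap B_j=\emptyset\quad(1\leq j\leq g).
\]
The element of $B_0$ is the \emph{name} of $v$. Let $V$ be the set of vertices. There is an arc $u\to v$ if $B_j(u)\subseteq B_{j+1}(v)$ for all $0\leq j<g$.

\begin{lemma}\label{lem:digraph}
Every set of at most $s$ vertices has a common out-neighbor. The vertices of a directed walk with at most $g$ arcs have distinct names. In particular, there are no loops and no directed cycles of length two.
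\end{lemma}

\begin{proof}
Given at most $s$ vertices, let $B_{j+1}$ be the union of their sets $B_j$, for $0\leq j<g$. Since $s+\cdots+s^g<N$, some name lies outside $B_1\cup\cdots\cup B_g$. This name and these sets define a common out-neighbor. If $v_0\to\cdots\to v_j$ is a walk with $1\leq j\leq g$, then $B_0(v_0)\subseteq B_j(v_j)$, and the latter set is disjoint from $B_0(v_j)$.
\end{proof}

Fix $t\geq1$, and call the elements of $W=V\times[t]$ \emph{positions}. The position $(u,i)$ \emph{sees} the position $(v,j)$ if
\[
  u=v\text{ and }j<i,
  \qquad\text{or}\qquad
  u\neq v\text{ and there is no arc }u\to v.
\]
Let $\seen(p)$ be the set of positions that $p$ sees. By Lemma~\ref{lem:digraph}, of any two distinct positions at least one sees the other.

Let $\Sigma$ be a finite alphabet. For $y\in\Sigma^W$, define the sample
\[
  S_y=\bigl\{\bigl((p,\,y|_{\seen(p)}),\ y_p\bigr):p\in W\bigr\}.
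\]
One may think of $y_p$ as the hat worn at position $p$. The input lists the hats visible from $p$, and the label is the hat at $p$ itself.

\begin{lemma}\label{lem:hard}
Suppose that $(s+1)|W|^s(1-1/|\Sigma|)^t<1$. Then no scheme of size $s$ with lists of size less than $|\Sigma|$ compresses all the samples $S_y$.
\end{lemma}

\begin{proof}
Fix a scheme $\rho$, and draw $y$ uniformly from $\Sigma^W$. Fix a sequence $\tau$ of at most $s$ positions, and let $T_\tau(y)$ be the corresponding sequence of examples in $S_y$. Let $v$ be a common out-neighbor of the vertices that occur in $\tau$. No position in $\tau$ belongs to $\{v\}\times[t]$, and none sees a position in that set.

Condition on the values of $y$ outside $\{v\}\times[t]$. This fixes $\rho(T_\tau(y))$. Now reveal $y_{(v,1)},\ldots,y_{(v,t)}$ in order. The input at $(v,j)$, and hence its list, is determined before $y_{(v,j)}$ is revealed. The label then falls in the list with probability at most $1-1/|\Sigma|$. So $\rho(T_\tau(y))$ is correct on all of $S_y$ with probability at most $(1-1/|\Sigma|)^t$. There are at most $(s+1)|W|^s$ sequences $\tau$. By the union bound, all of them fail for some $y$.
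\end{proof}

Since $|W|=t|V|$, the hypothesis of Lemma~\ref{lem:hard} holds for all large $t$ once $s$, $g$, and $\Sigma$ are fixed. The next lemma shows that a sample with many names can carry a message.

\begin{lemma}\label{lem:message}
Fix $s\geq2$ and a finite nonempty set $\mathcal M$. For all large $g$, there is a map $\chi:[N]^3\to\mathcal M$ such that $\chi(Q^3)=\mathcal M$ for every $Q\subseteq[N]$ with $|Q|=g$.
\end{lemma}

\begin{proof}
Choose the values of $\chi$ independently and uniformly. The probability that some $Q$ misses some message is at most
\[
  N^g\,|\mathcal M|\,e^{-g^3/|\mathcal M|}
  =|\mathcal M|\exp\left(g(g+1)\log s-\frac{g^3}{|\mathcal M|}\right),
\]
which is less than one for large $g$.
\end{proof}

\subsection{Direct sums with prescribed list sizes}\label{sec:levels}

We now prove Theorem~\ref{thm:comp}. For the upper bound in~\eqref{eq:trivial}, compress the two projections of the sample separately and output the product of the two lists. For the lower bound, fix one example realizable by $C_2$ and attach it to every example for $C_1$. A scheme for $C_1\otimes C_2$, with its lists projected to the first coordinate, is then a scheme for $C_1$. The same argument applies to $C_2$.

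\paragraph{The classes.}
Choose a sequence $a^1,a^2,\ldots$ in $\A$ in which every member of $\A$ occurs infinitely often. We define levels $\ell=1,2,\ldots$ in turn. Each level is an instance of Section~\ref{sec:hats}, with parameters $s_\ell,g_\ell,t_\ell$ and positions $W_\ell$. A \emph{signature} of level $\ell$ is a pair $(\ell,y)$ with $y\in[a^\ell_i]^{W_\ell}$ for some $i\in[r]$.

Put $s_\ell=\ell+1$. Let $\mathcal M_\ell$ consist of one dummy symbol and the finitely many signatures of lower levels. Choose $g_\ell$ and $\chi_\ell$ by Lemma~\ref{lem:message} for this set of messages. Then choose $t_\ell$ so that Lemma~\ref{lem:hard} applies to every alphabet of size at most $\prod_{i=1}^ra^\ell_i$.

The inputs of $C_i$ are the triples $(\ell,p,w)$ with $p\in W_\ell$ and $w\in[a^\ell_i]^{\seen(p)}$. For each $\ell$ and each $y\in[a^\ell_i]^{W_\ell}$, the class $C_i$ contains the concept
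\[
  c_{\ell,y}(x)=
  \begin{cases}
    y_p,&\text{if }x=(\ell,p,y|_{\seen(p)})\text{ for some }p\in W_\ell,\\
    (\ell,y),&\text{otherwise}.
  \end{cases}
\]
Thus a label is either an integer or a signature. Completing a partial concept with a label of its own is the device used in~\cite{Pab24}.

\paragraph{The DS dimension.}
A $1$-pseudocube of dimension at least two projects to one of dimension two. Suppose that $C_i$ has one on inputs $x,x'$, which are necessarily distinct. Each of its patterns shares its first coordinate with another pattern, and likewise its second coordinate. A signature is output by only one concept, so no signature occurs in these patterns.

Every concept $c_{\ell,y}$ that gives one of the patterns therefore satisfies $x=(\ell,p,y|_{\seen(p)})$ and $x'=(\ell,p',y|_{\seen(p')})$, where $p\neq p'$. We may assume that $p$ sees $p'$. Then the label $y_{p'}$ is written in $x$, so it is the same in all the patterns. This is a contradiction. Hence the DS dimension is at most one.

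\paragraph{The lower bound in~\eqref{eq:profiles}.}
Fix $I$ and a level $\ell$, and let $\Sigma=\prod_{i\in I}[a^\ell_i]$. Write $y\in\Sigma^{W_\ell}$ as $(y^i)_{i\in I}$. The concept $\bigotimes_{i\in I}c_{\ell,y^i}$ realizes the sample
\[
  \Bigl\{\Bigl(\bigl(\ell,p,y^i|_{\seen(p)}\bigr)_{i\in I},\ y_p\Bigr):p\in W_\ell\Bigr\}.
\]
This is $S_y$, up to a renaming of the inputs that does not depend on $y$. By Lemma~\ref{lem:hard}, every scheme of size at most $\ell+1$ needs lists of size at least $\prod_{i\in I}a^\ell_i$. Each $a\in\A$ occurs at arbitrarily large levels, so the lower bound follows.

The two arguments just given do not use the finiteness of $\A$. With $r=1$ and $a^\ell_1=\ell$, they give a class of DS dimension at most one with $\kcomp=\infty$.

\paragraph{The upper bound in~\eqref{eq:profiles}.}
Let $S$ be a finite nonempty sample realized by $\bigotimes_{i\in I}c_{\ell_i,y^i}$, and let $S_i$ be its projection to coordinate $i$. If $S_i$ has no signature label, then all its inputs are at level $\ell_i$. In that case let $V_i$ be the set of vertices that occur in their positions. Each $i\in I$ falls into one of three cases.
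\begin{enumerate}
\item The sample $S_i$ has a signature label. That one example identifies $c_{\ell_i,y^i}$.
\item There is no signature label, and some $v\in V_i$ has no out-neighbor in $V_i$. Let $j$ be the largest index such that $(v,j)$ occurs in $S_i$. This position sees every other position in $S_i$. The example at $(v,j)$ therefore displays all the labels of $S_i$.
\item There is no signature label, and every vertex of $V_i$ has an out-neighbor in $V_i$. Then $V_i$ contains arbitrarily long directed walks. By Lemma~\ref{lem:digraph}, it has at least $g_{\ell_i}$ distinct names. We call such an index \emph{hard}.
\end{enumerate}

For each index in the first two cases, retain one example of $S$ whose projection is the example described. The reconstruction then needs only one label in that coordinate.

If there are hard indices, choose one, $i^\star$, whose level $\ell=\ell_{i^\star}$ is largest. Consider a hard index $i$ with $\ell_i<\ell$. Its signature $(\ell_i,y^i)$ belongs to $\mathcal M_\ell$. By Lemma~\ref{lem:message}, there are three examples of $S$ whose names in coordinate $i^\star$ are mapped by $\chi_\ell$ to this signature. Retain them. The reconstruction reads $\ell$ and the three names from these examples, recovers $c_{\ell_i,y^i}$, and again needs only one label in coordinate $i$. For each hard index $i$ with $\ell_i=\ell$, it uses the full list $[a^\ell_i]$.

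The output is the product of the coordinate lists. It is correct on $S$, and its size is at most $\max_{a\in\A}\prod_{i\in I}a_i$. At most $3r$ examples are retained. The side information records how each index is treated, together with $i^\star$ and $a^\ell\in\A$, so it comes from a fixed finite set. This proves Theorem~\ref{thm:comp}.

The product rule also fails over finite label spaces. Take $\A=\{(k,1),(1,k)\}$ and replace all signatures by a single blank label. The lower bound uses no signature labels, so both classes still have $\kcomp\geq k$. For the direct sum, ignore the blank examples in each projection, run the scheme above, and add the blank to each coordinate list. The resulting lists have size at most $2(k+1)$, which is less than $k^2$ for $k\geq3$.

\subsection{Product rules for learning and covering}\label{sec:mult}

Let $a=\klearn(C_1)$ and $b=\klearn(C_2)$. Learning the two coordinates separately shows that $\klearn(C_1\otimes C_2)\leq ab$. For the converse we may assume $ab\geq2$. By Lemma~\ref{lem:ds}, for every $m$ the class $C_1$ has an $(a-1)$-pseudocube on some inputs $x_1,\ldots,x_m$, and $C_2$ has a $(b-1)$-pseudocube on some inputs $x'_1,\ldots,x'_m$. Here a $0$-pseudocube can be taken to be a single pattern on a repeated input. The product of the two is an $(ab-1)$-pseudocube on the inputs $(x_j,x'_j)$. Applying Lemma~\ref{lem:ds} again proves the first part of Theorem~\ref{thm:mult}.

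For covers we use a counting argument of the kind known as dependent random choice~\cite{FS11}.

\begin{lemma}\label{lem:cover}
Let $H_1,H_2$ be finite classes on finite nonempty domains $U_1,U_2$, and let $a,b\geq2$. Put
\[
  M=N_{ab-1}(H_1\otimes H_2),
  \qquad
  \delta=(4M|U_2|)^{-(b+1)}.
\]
Then $N_{a-1}(H_1)\leq1+\delta^{-1}\log|H_1|$ or $N_{b-1}(H_2)\leq1+\delta^{-1}\log|H_2|$.
\end{lemma}

\begin{proof}
Suppose that both inequalities fail. If every nonempty subset of $H_1$ had at least a $\delta$ fraction covered by one $(a-1)$-list function, greedy covering would give the first inequality. So there is a nonempty $A\subseteq H_1$ of which every $(a-1)$-list function covers less than a $\delta$ fraction. Choose $B\subseteq H_2$ in the same way for $(b-1)$-list functions.

Some $(ab-1)$-list function $\mu$ covers $u\otimes v$ for at least a $1/M$ fraction of the pairs $(u,v)\in A\times B$. Let
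\[
  B_u=\{v\in B:\mu\text{ covers }u\otimes v\}.
\]
At least a $1/(2M)$ fraction of the $u\in A$ have $|B_u|\geq|B|/(2M)$. Fix such a $u$. At each input, list the $b-1$ labels that are most frequent in $B_u$. This list function covers fewer than $\delta|B|\leq|B_u|/2$ members of $B_u$. Hence there is an input at which every set of $b-1$ labels misses at least a $1/(2|U_2|)$ fraction of $B_u$. At this input, $b$ independent uniform members of $B_u$ take distinct values with probability at least $(2|U_2|)^{-(b-1)}$.

Now draw $u\in A$ and $v_1,\ldots,v_b\in B$ independently and uniformly. With probability at least
\[
  (2M)^{-(b+1)}(2|U_2|)^{-(b-1)}\geq\delta,
\]
all the $v_j$ lie in $B_u$ and take distinct values at some input. So we can fix $v_1,\ldots,v_b$, with distinct values at an input $x_2$, such that
\[
  A'=\{u\in A:v_1,\ldots,v_b\in B_u\}
\]
has size at least $\delta|A|$. No $(a-1)$-list function covers $A'$, so $A'$ takes at least $a$ values at some input $x_1$. Then $\mu(x_1,x_2)$ contains at least $ab$ labels, a contradiction.
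\end{proof}

Let $\Y$ be finite, and put $k=\kcov(C)$. Taking products of covers on the $r$ projections of a finite set shows that $\kcov(C^r)\leq k^r$. For the converse, assume $k\geq2$. We claim that there are constants $K_r$, independent of $U$, such that every finite nonempty $U\subseteq\X$ satisfies
\begin{equation}\label{eq:induction}
  N_{k-1}(C|_U)\leq\bigl(2|U|\,N_{k^r-1}(C^r|_{U^r})\bigr)^{K_r}.
\end{equation}
This is clear for $r=1$. For $r\geq2$, apply Lemma~\ref{lem:cover} with
\[
  H_1=C^{r-1}|_{U^{r-1}},\qquad a=k^{r-1},\qquad H_2=C|_U,\qquad b=k.
\]
Since $\log|H_i|\leq r|U|\log|\Y|$, both bounds in the lemma are polynomial in $|U|$ and $M$. The second alternative gives~\eqref{eq:induction} directly, and the first gives it through the induction hypothesis.

By~\eqref{eq:induction}, polynomial $(k^r-1)$-list covers of $C^r$ would give polynomial $(k-1)$-list covers of $C$. Hence $\kcov(C^r)=k^r$. Finally, a compression scheme of size $s$ gives a cover of $C|_U$ by at most $(s+1)(|U||\Y|)^s$ list functions. Thus $\kcov\leq\kcomp$ for every class with a finite label space, and in particular for $C^r$. Together with~\eqref{eq:trivial}, this completes the proof of Theorem~\ref{thm:mult}.

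\section{Conclusion}

The uniform convergence rate of $C^r$ can be read from a single copy of $C$, through its local entropy at scale $1/r$. For a fixed class, the two rates found by More, Das, and Gupta for agnostic learning reappear, together with exactly one more. The list size for learning is multiplicative. The list size for compression can equal either the maximum or the product of the sizes of the factors, so neither bound in~\eqref{eq:trivial} can be improved.

Two finer questions on compression are not settled here. We do not know whether every integer between these two bounds occurs. We also do not know whether $\kcomp(C^r)=\kcomp(C)^r$ for every class; Theorem~\ref{thm:mult} proves this for finite label spaces when $\kcov(C)=\kcomp(C)$.

\end{document}
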